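# A Sharp Threshold for Spurious Local Minima in Hashing-Based Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

HashedNets compress a layer with $n$ inputs and $k$ neurons by hashing its $nk$ weights into $B$ shared parameters. Their training objective is known to be strongly convex near the ground truth. In this paper, we determine when this local guarantee extends to the absence of spurious local minima in the whole parameter space. We consider the expected risk of a one-hidden-layer ReLU network with Gaussian inputs, unit output weights and a Gaussian ground truth. There is an explicit constant $\alpha_c\approx1.985$, independent of the width, with the following two properties. First, above $\alpha_c n$ buckets the risk has, with high probability, a spurious local minimum behind a barrier proportional to the variance of the labels. Next, this threshold is optimal: if $B/n$ tends to a positive limit below $\alpha_c$, the ground truth is the only local minimum. The results hold for widths from $\operatorname{polylog} n$ to $n/\operatorname{polylog} n$, and for hash functions with polylogarithmic independence.

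## 1 Introduction

Weight sharing is one of the simplest ways to fit a large neural net into a small memory. In HashedNets (Chen et al., 2015), a hash function assigns every connection to a bucket, and training updates one number per bucket. This restricts the training objective to a random subspace and breaks the permutation symmetry among the neurons. Such a restriction can destroy local minima, and it can also create them.

Lin, Song and Yang (2019) analyzed this objective for one hidden layer and Gaussian inputs. They proved local strong convexity when the true weight matrix has full row rank, and deduced that gradient descent converges from a nearby starting point. Their proof is a reduction to the fully connected case (Zhong et al., 2017), and they obtain the starting point by a tensor method. Fully connected nets can have spurious local minima (Safran and Shamir, 2018), so the reduction does not tell us whether the guarantee can be made global.

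The goal of this paper is to answer that question. The answer is governed by the number of buckets per input coordinate, $B/n$. Our two contributions are as follows.

**Spurious Local Minima.** Write the ReLU as $\phi(z)=z/2+|z|/2$. The even part of the network cannot distinguish the ground truth $w^*\in\mathbb R^B$ from $-w^*$. The odd part sees only $n$ linear measurements of the parameters. Negating the component of $w^*$ in the kernel of these measurements preserves both the odd part and the norm. It produces a vector whose correlation with $w^*$ is about $2n/B-1$, which is negative when $B>2n$.

We show that this creates a second basin. The basin appears slightly before $2n$, because a local minimum can tolerate some error in the odd part. The exact point is $B=\alpha_c n$, where $\alpha_c\approx1.985$. The true weight matrix in these examples has condition number $1+o(1)$, so no assumption on its conditioning would exclude them. This result is in Section 3.

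**Landscape Guarantee.** Below the same constant, we prove that $w^*$ is the only local minimum. This includes non-strict minima and points where the risk is not differentiable. Thus hashing removes all spurious minima at a compression ratio $nk/B$ just above $k/\alpha_c$, and does not do so just below it. This result is in Section 4.

### 1.1 Related Works

**Parameter Reduction.** The closest work is Lin, Song and Yang (2019), whose model we use. We know of no earlier theorem on the local minima of HashedNets away from the ground truth. Training in random subspaces also has phase transitions (Li et al., 2018; Larsen et al., 2022; Cheng et al., 2026). Those concern whether the subspace meets a set of low loss. Here the subspace always contains a point of zero loss.

**Landscape of Fully Connected Nets.** Safran and Shamir (2018) certified spurious minima for an orthonormal ground truth of widths 6 to 20. Families of such minima are studied by Arjevani and Field (2021) and Huang et al. (2026). Extra neurons turn certain minima into saddles (Safran et al., 2021; Arjevani and Field, 2022).

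**Convolutional Weight Sharing.** Brutzkus and Globerson (2017) proved global convergence for one filter with non-overlapping patches. Du et al. (2018) found a spurious minimum when the output weights are also learned. With non-overlapping patches, different neurons are orthogonal and have equal norms at every parameter value. Neither property holds for HashedNets.

**Other Related Works.** We use the arc-cosine kernel of Cho and Saul (2009) and the Hessian formula of Safran and Shamir (2018). Splitting the risk by Hermite degree is standard (e.g. Ge et al., 2018). So is the tridiagonal form of a Wishart matrix (e.g. Dumitriu and Edelman, 2002), which suggests the coordinates in our proof.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ for the Euclidean or spectral norm. The notation $\widetilde O(\cdot)$ hides a power of $\log n$ with an absolute exponent. "With high probability" means with probability tending to one as $n\to\infty$.

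**Definition 2.1 (HashedNets).** Let $h:[k]\times[n]\to[B]$ be a random hash function. It is *$d$-wise independent* if its values at any $d$ distinct positions are independent and uniform. Let $w^*\sim\mathcal N(0,I_B/B)$ be independent of $h$. With $\phi(z)=\max\{z,0\}$, define
$$
f_w(x)=\sum_{i=1}^k\phi\Big(\sum_{c=1}^n w_{h(i,c)}x_c\Big),\qquad F(w)=\frac12\mathop{\mathbb E}_{x\sim\mathcal N(0,I_n)}\big(f_w(x)-f_{w^*}(x)\big)^2 .
$$
A local minimum $w$ of $F$ is *spurious* if $F(w)>0$. We write $\operatorname{Var}(f_{w^*})$ for the variance over $x$.

**Assumption 2.2.** For a sufficiently large absolute constant $C_0$, the function $h$ is $C_0\log n$-wise independent, and
$$
\alpha_n:=\frac Bn\to\alpha\in(0,\infty],\qquad \eta:=\frac kn+\frac B{nk}\le\log^{-C_0}n .
$$

Up to logarithmic factors, the bound on $\eta$ is the pair of conditions $k\le n$ and $B\lesssim nk/\log(nk)$ used by Lin, Song and Yang.

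**Definition 2.3 (Threshold).** For $\tau\in[0,1)$, let
$$
\Phi_\alpha(\tau)=\Big(1-\sqrt{\tfrac{\alpha(1-\tau)}2}\Big)\Big(1+\tau\sqrt{\tfrac{2\alpha}{1-\tau}}\Big),\qquad s(\tau)=\frac2\pi\arcsin\tau .
$$
As a function of $\sqrt\alpha$, the first expression is concave, starts at $1$ and tends to $-\infty$. It therefore crosses $s(\tau)$ at a unique value $\alpha=\alpha(\tau)$. We define $\alpha_c=\inf_\tau\alpha(\tau)$.

**Fact 2.4.** We have $1.98<\alpha_c<1.99$, and the infimum is attained at some $\tau_c\in(0,1/8)$.

The proof is in Appendix C.1. Numerical evaluation gives $\alpha_c\approx1.9852$.

## 3 Spurious Local Minima

In this section, we show that the local guarantee cannot be made global above the threshold.

**Theorem 3.1.** Suppose Assumption 2.2 holds with $\alpha\in(\alpha_c,\infty]$. There is a constant $c_\alpha>0$ such that, with high probability, $F$ has a spurious local minimum $\widetilde w$ with the following properties.

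1. It satisfies $\langle\widetilde w,w^*\rangle<-\tau_c$.
2. Every continuous path from $\widetilde w$ to a global minimum contains a point of risk at least $F(\widetilde w)+c_\alpha\operatorname{Var}(f_{w^*})$.
3. If $\alpha=\infty$, then $\|\widetilde w+w^*\|=o(1)$ and $F(\widetilde w)=o(\operatorname{Var}(f_{w^*}))$.

The idea is to compute the smallest risk on the hyperplane $\langle w,w^*\rangle=-\tau$. For small $\tau$ it converges, after normalization, to a function with derivative $\frac\pi2(\max\{\Phi_\alpha(\tau),0\}-s(\tau))$. Above the threshold this derivative is negative at $\tau_c$, so the hyperplane at $\tau_c$ is a barrier. The proof is in Appendix C.

## 4 Landscape Guarantee

In this section, we show that the constant in Theorem 3.1 cannot be lowered.

**Theorem 4.1.** Suppose Assumption 2.2 holds with $\alpha\in(0,\alpha_c)$, and $h$ is $C_0\log^2n$-wise independent. With high probability, $w^*$ is the only local minimum of $F$ on $\mathbb R^B$.

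The main difficulty is that a local minimum depends on $h$. It could concentrate on a few buckets, and its neurons could be correlated, very short, or zero. The proof has four steps.

1. We control the short neurons, using weighted traces of the Hessian and an expansion property of $h$.
2. We test the gradient against a sequence of vectors built from $w^*$. Stationarity becomes a three-term recurrence.
3. We solve the recurrence. Below $\alpha_c$, it forces every local minimum to be within $o(1)$ of $w^*$.
4. We show that such a local minimum equals $w^*$, with no requirement on the rate of the $o(1)$.

The details are in Appendix D.

**Remark 4.2.** Both theorems describe the expected risk. Theorem 4.1 does not give a convergence rate, and Theorem 3.1 does not say how often a random initialization enters the second basin.

## 5 Conclusion

In this paper, we locate the point at which one-hidden-layer ReLU HashedNets acquire spurious local minima. It is $\alpha_c\approx1.985$ buckets per input coordinate, throughout our range of widths. We leave open the cases $\alpha=\alpha_c$ and $B=o(n)$, general output weights, and widths of order $n$ or more.

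# Appendix

## A Notation

Let $\beta=\pi/2$, $\omega(t)=1-\sqrt{1-t^2}$ and $g(t)=t\arcsin t-\omega(t)$. Then $g'=\arcsin$ and $g(1)=\beta-1$. The power series give
$$t^2/2\le g(t)\le g(1)t^2,\qquad t^2/2\le\omega(t)\le t^2\qquad(|t|\le1).$$

Define $P_i\in\mathbb R^{n\times B}$ by $(P_iw)_c=\sqrt{\alpha_n}\,w_{h(i,c)}$, and put
$$D_i=P_i^\top P_i,\qquad A=k^{-1/2}\sum_iP_i,\qquad M=A^\top A .$$
Each $D_i$ is diagonal. Let $U(w)$ be the $k\times n$ matrix with rows $P_iw$.

For a parameter vector $w$, let $u_i=P_iw$, $r_i=\|u_i\|$ and $\hat u_i=u_i/r_i$. If $r_i=0$, then $\hat u_i$ may be any unit vector. Stars denote the same quantities for $w^*$. We also write
$$
t_{ij}=\langle\hat u_i,\hat u_j\rangle,\quad t^*_{ij}=\langle\hat u_i,\hat u_j^*\rangle,\quad \bar r=\frac1k\sum_ir_i,\quad \mu=\sum_i(r_i-r_i^*),\quad \Delta=w-w^* .
$$
For a direction $z\in\mathbb R^B$ we abbreviate $z_i=P_iz$, and likewise $\Delta_i=P_i\Delta$.

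Let $\Gamma(w,w')=\frac{2\pi\alpha_n}k\operatorname{Cov}(f_w,f_{w'})$. This kernel is positive semidefinite and positively homogeneous in each argument. The arc-cosine formula gives
$$
\Gamma(w,w)=\beta\|Aw\|^2+\frac1k\sum_{i,j}r_ir_jg(t_{ij}),\qquad \Gamma(w,w^*)=\beta\langle Aw,Aw^*\rangle+\frac1k\sum_{i,j}r_ir_j^*g(t_{ij}^*).
$$
We work with the normalized risk
$$
\Psi(w):=\frac{2\pi\alpha_n}kF(w)=\frac{\mu^2}{2k}+\frac12\Gamma(w,w)-\Gamma(w,w^*)+\frac12\Gamma(w^*,w^*).\tag{1}
$$
Note that $\alpha_n\le k\eta$ and $1/k=O(\eta)$. We choose $C_0$ so that every quantity $\widetilde O(\eta^{1/4})$ below tends to zero.

## B Analysis of the Hash Function

### B.1 Preliminaries

For a symmetric $d\times d$ random matrix, let $\|X\|_{(p)}=(\mathbb E\,d^{-1}\operatorname{tr}X^{2p})^{1/2p}$.

**Theorem B.1** (Pisier, 2003, §9.8; Brailovskaya and van Handel, 2024, moment universality)**.** Let $p\in\mathbb N$. A centered Gaussian symmetric matrix $Y$ satisfies $\|Y\|_{(p)}\lesssim\sigma\sqrt p$, where $\sigma^2=\|\mathbb EY^2\|$. If $X$ is a sum of independent centered symmetric matrices of norm at most $b$, and its entries have the same covariance as those of $Y$, then $\big|\|X\|_{(p)}-\|Y\|_{(p)}\big|\lesssim bp^2$.

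We apply this to rectangular matrices by symmetric dilation, with $\sigma^2=\max\{\|\mathbb EXX^\top\|,\|\mathbb EX^\top X\|\}$.

Suppose $X$ has dimensions polynomial in $n$, and its entries have degree at most two in the indicators of the hash values. For $p=\lceil\log n\rceil$, the value of $\|X\|_{(p)}$ is then the same as for a fully random $h$. So if $X$ is a sum as in Theorem B.1 for fully random $h$, Markov's inequality gives, for our $h$,
$$\|X\|=\widetilde O(\sigma+b)\quad\text{with high probability.}\tag{2}$$

**Theorem B.2** (Bellare and Rompel, 1994)**.** Let $d\ge4$ be even, and let $X$ be a sum of $d$-wise independent variables in $[0,1]$. Then $\Pr[|X-\mathbb EX|\ge a]\le8\big((d\,\mathbb EX+d^2)/a^2\big)^{d/2}$.

### B.2 Structural properties

**Lemma B.3.** With high probability:

- **(H1)** $\|\frac1k\sum_iD_i-I\|=\widetilde O(\sqrt\eta)$.
- **(H2)** Each bucket occurs $\widetilde O(1)$ times in each row and each column of $h$. Hence $\|P_i\|^2=\widetilde O(\alpha_n)$.
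- **(H3)** Every entry of $\frac1k\sum_{i\ne j}P_i^\top P_j$ is $\widetilde O(\eta)$.
- **(H4)** The $k\times B$ matrix with entries $N_{ip}=(D_i)_{pp}-1$ has $\|N\|^2=\widetilde O(\alpha_nB)$.
- **(H5)** $\|w^*\|=1+o(1)$ and $\|U(w^*)U(w^*)^\top-I\|=\widetilde O(\sqrt\eta)$.

If $\alpha<\infty$, then also:

- **(H6)** $\max_i\|D_iw^*\|=O(1)$.
- **(H7)** $\|A-\mathbb EA\|=O(1)$. The spectral distribution of $M$ converges in probability to the Marchenko–Pastur law with mean $1$ and ratio $\alpha$.

Under the hypotheses of Theorem 4.1, with $m=\lceil200\log_2n\rceil$, we also have:

- **(H8)** $\sum_{i\in I,\,p\in K}(D_i)_{pp}\ge m^2/2$ for all $I\subseteq[k]$ and $K\subseteq[B]$ of size $m$.

*Proof.* **(H1), (H4).** Apply (2) with one summand per position $(i,c)$. For (H1), $b$ and $\sigma^2$ are at most $\alpha_n/k$. For (H4), $b\le\alpha_n$ and $\sigma^2\le\alpha_n^2n$.

**(H5).** Condition on a typical $w^*$. Then $|\|w^*\|^2-1|$ and $\|w^*\|_\infty$ are $\widetilde O(B^{-1/2})$, and $|\sum_pw_p^*|=\widetilde O(1)$. The Gram matrix has mean
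$$\|w^*\|^2I+B^{-1}\Big(\sum_pw_p^*\Big)^2(\mathbf 1\mathbf 1^\top-I)=I+\widetilde O(\sqrt\eta).$$
It is the sum of the outer products of the $n$ columns of $U(w^*)$, each of squared norm $\widetilde O(k/n)$. So (2) applies to the centered sum with $b,\sigma^2=\widetilde O(k/n)$.

**(H3).** The $(p,p')$ entry is $\alpha_nC/k$, where $C$ counts triples $(i,j,c)$ with $i\ne j$, $h(i,c)=p$ and $h(j,c)=p'$. Expand $\mathbb EC^d$ and choose the $d$ triples in order. At most $nk^2$ choices use two new positions, at most $4dk$ use one, and at most $4d^2$ use none. Each new position contributes a factor $1/B$, so
$$\mathbb EC^d\le(nk^2/B^2+4dk/B+4d^2)^d .$$
Take $d=\lceil10\log n\rceil$, and use Markov's inequality and a union bound.

**(H2), (H6).** The same counting bounds the $d$-th moment of a multiplicity by $(n/B+d)^d$, which gives (H2). It bounds the $d$-th moment of the number of colliding pairs in a row by $(n^2/B+4d^2)^d$. For $\alpha<\infty$ this gives $\operatorname{tr}D_i^2=O(B)$ for all $i$. Given $h$, the variable $\|D_iw^*\|$ then has mean $O(1)$ and is a $\widetilde O(B^{-1/2})$-Lipschitz function of a standard Gaussian vector. Gaussian concentration gives (H6).

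**(H7).** First let $h$ be fully random. The matrix $A_0=A-\mathbb EA$ is a sum of $nk$ independent matrices of norm $O(k^{-1/2})$. Its Gaussian model is a matrix with i.i.d. $\mathcal N(0,1/n)$ entries, multiplied by $I-\mathbf 1\mathbf 1^\top/B$.

Theorem B.1 with $p=\lceil\log n\rceil$ gives $(\mathbb E\|A_0\|^{2p})^{1/2p}=O(1)$. With fixed $p$, it shows that $B^{-1}\mathbb E\operatorname{tr}(A_0^\top A_0)^p$ tends to the Marchenko–Pastur moment. Resampling one hash value is a rank-one change, which alters the trace by $O(k^{-1/2})(1+\|A_0\|)^{2p-1}$. By the Efron–Stein inequality, the variance of the trace is $O(n)=o(B^2)$.

All the trace moments used here are unchanged under limited independence. Finally, $\mathbb EA$ has rank one and does not affect the limiting distribution.

**(H8).** The sum equals $\alpha_nX$, where $X$ counts the positions in rows $I$ that are hashed into $K$. We have $\mathbb EX=m^2/\alpha_n\ge m^2/2$. Theorem B.2 with an even $d\in[m^2/50,m^2/40]$ gives $\Pr[X<\mathbb EX/2]\le8\cdot2^{-d}\le8n^{-4m}$. There are at most $n^{3m}$ pairs $(I,K)$. ∎

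By (H5), the true weight matrix has condition number $1+o(1)$. Moreover $\|Aw^*\|\to1$ and $\Gamma(w^*,w^*)\to\beta+g(1)=\pi-1$. In particular,
$$F/\operatorname{Var}(f_{w^*})=\Psi/(\pi-1+o(1)).\tag{3}$$

### B.3 Test vectors

A *test vector* is a vector $z=Qw^*$, where $Q$ depends only on $h$ and $\|Q\|=O(1)$.

**Lemma B.4.** For each test vector $z$, with high probability the following hold for all $w\in\mathbb R^B$ simultaneously.

- **(T1)** $\|z\|_\infty=O(\sqrt{\log n/B})$ and $\|U(z)\|=\widetilde O(1)$.
- **(T2)** $\sum_i(\langle u_i,z_i\rangle-\langle w,z\rangle)^2\le\widetilde O(\alpha_n)\|w\|^2$.
- **(T3)** $\sum_{i\ne j}\langle u_i,z_j\rangle^2\le\widetilde O(k\eta)\|w\|^2$.
- **(T4)** $\sum_{i\ne j}r_i\langle\hat u_i,z_j\rangle^2\le\widetilde O(k\sqrt\eta)\|w\|$.

By the triangle inequality, these bounds pass to linear combinations of a fixed number of test vectors with arbitrary bounded coefficients.

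*Proof.* Condition on $h$. The bound on $\|z\|_\infty$ is a Gaussian tail bound. The left side of (T2) is $\|N\operatorname{diag}(z)w\|^2$, so (T2) follows from (H4).

The vector $\|Q\|w^*$ has the law of $z$ plus an independent centered Gaussian. By Jensen's inequality, $\mathbb E\|X(z)\|\le\|Q\|\,\mathbb E\|X(w^*)\|$ for every linear matrix-valued map $X$. By Theorem B.1 and Markov's inequality, it remains to bound $\sigma^2$ for $X(w^*)$.

For $X=U$, the row sums of $\mathbb EXX^\top$ and $\mathbb EX^\top X$ are $\widetilde O(1)$ by (H2). This proves (T1).

For (T3), let $X(z)$ have rows $P_i^\top P_jz$ for $i\ne j$. By (H1) and (H2),
$$\|\mathbb EX^\top X\|=\frac1B\Big\|\sum_{i\ne j}P_i^\top P_jP_j^\top P_i\Big\|=\widetilde O(k^2/n).$$
The matrix $\mathbb EXX^\top$ has nonnegative entries $B^{-1}\langle P_i^\top P_j,P_{i'}^\top P_{j'}\rangle_F$. The entries of $P_i^\top P_j$ sum to $B$, so by (H3) each row sum is $\widetilde O(k\eta)$. This proves (T3).

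Finally, the left side of (T4) is at most $\|U(z)\|\sum_i(\sum_{j\ne i}\langle u_i,z_j\rangle^2)^{1/2}$. Apply Cauchy–Schwarz and (T3). ∎

Suppose $\alpha<\infty$. Let $J$ be the tridiagonal matrix indexed by $0,1,2,\dots$, with diagonal $(1,1+\alpha,1+\alpha,\dots)$ and off-diagonal entries $\sqrt\alpha$. It satisfies
$$\langle b,Jb\rangle=\sum_{j\ge0}(b_j+\sqrt\alpha\,b_{j+1})^2 .\tag{4}$$
This is the Jacobi matrix of the Marchenko–Pastur law: the orthonormal polynomials $\psi_j$ of that law obey $x\psi_j=\sum_iJ_{ij}\psi_i$. Let $\chi$ be the indicator of $[0,(2+\sqrt\alpha)^2]$, and define the test vectors $z^{(j)}=(\psi_j\chi)(M)w^*$.

**Lemma B.5.** We have $Mz^{(j)}=\sum_iJ_{ij}z^{(i)}$. In probability,
$$\langle z^{(i)},z^{(j)}\rangle\to\mathbf 1_{i=j},\qquad \|w^*-z^{(0)}\|\to0,\qquad \|A(w^*-z^{(0)})\|\to0 .$$

*Proof.* The identity is the recurrence for $\psi_j$. Given $h$, the inner product has mean $B^{-1}\operatorname{tr}(\psi_i\psi_j\chi)(M)$ and variance $O(1/B)$, so (H7) gives its limit. Since $\chi(M)$ is a spectral projection of $M$, the squares of the last two quantities are $\|w^*\|^2-\|z^{(0)}\|^2$ and $\|Aw^*\|^2-\|Az^{(0)}\|^2$. All four terms tend to $1$. ∎

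### B.4 Passing to the limit

We use only countably many test vectors. Every subsequence of instances therefore has a further subsequence along which, almost surely, each of the above bounds holds eventually and each limit holds. It suffices to prove the theorems for large $n$ along such a deterministic sequence. From now on we fix one, and pass to subsequences freely.

Call a sequence of vectors $w$ *tame* if $\bar r\to1$ and $\Gamma(w,w)=O(1)$. By (1), every sequence with $\Psi(w)=O(1)$ is tame.

**Lemma B.6.** A tame sequence has a subsequence with the following properties.

(i) We have $\langle w,w^*\rangle\to a$ and $\|w\|\to W$. The empirical law of $(r_i,r_i^*,\langle u_i,u_i^*\rangle)$ tends to the law of $(r,1,a)$, where $r\ge|a|$ is a random variable with $\mathbb Er=1$ and $1\le\mathbb Er^2\le W^2$.

(ii) With $rg(a/r)$ read as $0$ at $r=0$,
$$\frac1k\sum_{i,j}r_ir_j^*g(t_{ij}^*)\to\mathbb E[rg(a/r)]\le g(1)|a|,\qquad \liminf\frac1k\sum_{i,j}r_ir_jg(t_{ij})\ge g(1)W^2 .$$

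(iii) If $\alpha<\infty$, the limits $a_j=\lim\langle w,z^{(j)}\rangle$ exist and $a_0=a$. Put $\rho^2=\sum_ja_j^2$ and $b_j=a_j-\mathbf 1_{j=0}$. For each $\epsilon>0$, all but $\widetilde O(1)$ neurons have $r_i\ge\rho-\epsilon$. Hence $r\ge\rho$ and $\rho\le1$. Moreover, $\liminf\|A\Delta\|^2\ge\langle b,Jb\rangle$.

*Proof.* Since $g\ge0$, the diagonal terms of $\Gamma(w,w)$ show that $\frac1k\sum r_i^2=O(1)$. By (H1), this average is $(1+o(1))\|w\|^2$. Now (i) follows from tightness, uniform integrability, (H5) and (T2).

In the first sum of (ii), the off-diagonal terms are negligible by (T4), and the diagonal terms converge by (i). In the second sum, drop the off-diagonal terms.

For (iii), Bessel's inequality gives $\rho\le W$. Take $z=\sum_{j\le d}a_jz^{(j)}$, so that $\langle w,z\rangle$ and $\|z\|^2$ both tend to $\rho_d^2:=\sum_{j\le d}a_j^2$. Apply (T2) to $w$ and to $z$ itself. For all but $\widetilde O(1)$ neurons, $\langle u_i,z_i\rangle$ and $\|z_i\|^2$ are within any fixed tolerance of $\rho_d^2$. Cauchy–Schwarz and a large $d$ give the bound on $r_i$.

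For the last claim, use $\|A\Delta\|^2\ge2\langle\Delta,Mz\rangle-\langle z,Mz\rangle$ with $z=\sum_{j\le d}b_jz^{(j)}$, and let $d\to\infty$. ∎

## C Spurious Local Minima

### C.1 Proof of Fact 2.4

For $\tau\in[1/8,1)$, we have
$$\Phi_2(\tau)\ge\frac\tau2\Big(1+\frac\tau4\Big)(1+2\tau)>0.637\tau+0.364\tau^3\ge s(\tau),$$
where the first and last steps follow from the power series, and the second is the inequality $1.125\tau-0.114\tau^2>0.137$. Thus $\alpha(\tau)>2$ in this range.

For $\tau\in[0,1/8]$, we have
$$\Phi_{1.98}(\tau)\ge(0.005+0.4975\tau)(1+1.98\tau)>0.639\tau\ge s(\tau),$$
where the second step follows because the difference has negative discriminant. Thus $\alpha(\tau)>1.98$ in this range.

Finally, $\alpha(0)=2$, and $\Phi_{1.99}(0.05)<0.031<s(0.05)$ gives $\alpha(0.05)<1.99$. The fact follows from the continuity of $\alpha(\cdot)$. ∎

### C.2 The risk on a hyperplane

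For $\tau\in[0,1)$, define
$$V(\tau)=\frac\beta2\Big(\sqrt{2+2\tau}-\sqrt{\alpha(1-\tau^2)}\Big)_+^2+g(1)-g(\tau).$$
Differentiation gives $V'(\tau)=\beta\big(\Phi_\alpha(\tau)_+-s(\tau)\big)$. For $\alpha=\infty$, both positive parts are zero.

**Lemma C.1 (Lower bound).** Let $\alpha>1$ and $0<\tau\le1/8$. If $\langle w,w^*\rangle=-\tau$, then $\liminf\Psi(w)\ge V(\tau)$.

*Proof.* We may pass to a subsequence attaining the lower limit, and assume that it is tame. By (1) and Lemma B.6,
$$\liminf\Psi(w)\ge\frac\beta2\liminf\|A\Delta\|^2+\frac{g(1)}2(W^2+1)-\mathbb E[rg(a/r)].\tag{5}$$

We first treat the linear part, for $\alpha<\infty$. Put $v^2=\sum_{j\ge1}b_j^2=\rho^2-\tau^2\le1-\tau^2$. Then
$$\langle b,Jb\rangle^{1/2}\ge\sqrt{(1+\tau)^2+v^2}-\sqrt\alpha\,v\ge\sqrt{2+2\tau}-\sqrt{\alpha(1-\tau^2)},$$
where the first step follows from (4) and the triangle inequality, and the second holds because the middle expression decreases in $v$.

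Next let $H(r)=rg(\tau/r)$ for $r\ge\tau$. We claim that
$$H(r)\le H(1)+H'(1)(r-1)+\frac{g(1)}2(r-1)^2 .$$
With $t=\tau/r$, we have $H'=-\omega(t)$ and $H''=t^2/(r\sqrt{1-t^2})$. For $r\ge1/2$, the claim follows from $H''<0.13<g(1)$. For $r\le1/2$, the tangent line is nonnegative and $H(r)\le g(1)\tau\le g(1)/8$, so the claim holds there too.

Taking expectations gives $\mathbb EH(r)\le g(\tau)+\frac{g(1)}2(W^2-1)$. Substituting both bounds into (5) finishes the proof. ∎

**Lemma C.2 (Upper bound).** For every rational $\tau\in(0,1)$ and every $\epsilon>0$, there is a sequence $w$ with $\langle w,w^*\rangle\to-\tau$ and $\limsup\Psi(w)\le V(\tau)+\epsilon$.

*Proof.* We first find a vector $z$ satisfying (T1)–(T4), with $\|z\|\to1$, $\langle z,w^*\rangle\to-\tau$ and
$$\limsup\|A(z-w^*)\|^2\le\Big(\sqrt{2+2\tau}-\sqrt{\alpha(1-\tau^2)}\Big)_+^2+\epsilon .$$

If $\alpha(1-\tau)>2$, then $\ker A$ contains a subspace of dimension $\lfloor(1+\tau)B/2\rfloor$. Choose one as a function of $h$, and let $\Pi$ be its orthogonal projection. The test vector $z=(I-2\Pi)w^*$ has $Az=Aw^*$ and $\|z\|=\|w^*\|$. Given $h$, its inner product with $w^*$ has mean $-\tau+o(1)$ and variance $O(1/B)$. We include these countably many limits among those fixed in Section B.4.

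If $\alpha(1-\tau)\le2$, put $q=\sqrt{(1-\tau)/2}$ and $b_j=-(1+\tau)(-q)^j$. The sequence $b_j+\mathbf 1_{j=0}$ has norm $1$ and first entry $-\tau$. By (4),
$$\langle b,Jb\rangle=\Big(\sqrt{2+2\tau}-\sqrt{\alpha(1-\tau^2)}\Big)^2 .$$
Approximate that sequence by a finitely supported unit sequence $(a_j)$ with $a_0=-\tau$. By Lemma B.5, $z=\sum_ja_jz^{(j)}$ has the required properties.

Now take $w=z$. By (T2), $\sum_i(r_i^2-\|z\|^2)^2=\widetilde O(k\eta)$. So the $r_i$ tend to $1$ in mean square, and only $\widetilde O(k\eta)$ of them are below $1/2$. Therefore
$$\sum_{i\ne j}r_ir_jg(t_{ij})\le\sum_{i\ne j}\langle\hat u_i,z_j\rangle^2\le4\sum_{i\ne j}\langle u_i,z_j\rangle^2+\widetilde O(k\eta)\|U(z)\|^2=o(k),$$
where the first step uses $2r_ir_j\le r_i^2+r_j^2$, the second separates the neurons with $r_i<1/2$, and the last follows from (T1) and (T3).

Together with Lemma B.6(ii), this bounds the sum of the last three terms of (1) by $V(\tau)+\epsilon+o(1)$. Finally, multiply $w$ by $\bar r^*/\bar r=1+o(1)$. This makes $\mu=0$ and changes the other terms by $o(1)$. ∎

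### C.3 Proof of Theorem 3.1

Since $\alpha>\alpha(\tau_c)$ and $s(\tau_c)>0$, we have $V'(\tau_c)<0$. Choose a rational $\tau_1>\tau_c$ with $V(\tau_1)<V(\tau_c)$.

Let $\mathcal H=\{w:\langle w,w^*\rangle\le-\tau_c\}$. By (H1), the term $\mu^2/2k$ is coercive, so $\Psi$ attains its minimum over $\mathcal H$ at some $\widetilde w$. Lemma C.2 gives $\Psi(\widetilde w)\le V(\tau_1)+o(1)$. Lemma C.1 gives $\Psi\ge V(\tau_c)-o(1)$ on the boundary of $\mathcal H$. Hence $\widetilde w$ lies in the interior and is a local minimum.

We next show that $\mathcal H$ contains no global minimum. Suppose $f_w=f_{w^*}$. The vectors $u_i^*$ are linearly independent by (H5). Comparing the jumps of the gradient in $x$ across their $k$ hyperplanes shows that the $u_i$ are a signed permutation of the $u_i^*$. The odd parts give $\sum u_i=\sum u_i^*$, so all signs are positive. Thus $\langle u_i,u_i^*\rangle\ge-o(1)$ for all $i$, and (H1) gives $\langle w,w^*\rangle\ge-o(1)$.

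Consequently $\widetilde w$ is spurious, and every path from it to a global minimum crosses the boundary of $\mathcal H$. By (3), we can take $c_\alpha=(V(\tau_c)-V(\tau_1))/3$.

If $\alpha=\infty$, letting $\tau\to1$ in Lemma C.2 gives $\Psi(\widetilde w)\to0$. Inequality (5) holds for every tame sequence, so Lemma B.6(ii) gives $W^2+1-2|a|\le0$. Since $a<0$, the left side is $\lim\|\widetilde w+w^*\|^2$. ∎

## D Landscape Guarantee

The goal of this section is to prove Theorem 4.1. Throughout, $0<\alpha<\alpha_c$. We suppose for a contradiction that $w\ne w^*$ is a local minimum for infinitely many $n$.

### D.1 Optimality conditions

Define
$$\nu_i=\sum_jr_j\omega(t_{ij}),\qquad \nu_i^*=\sum_jr_j^*\omega(t_{ij}^*),\qquad S_i=\mu-\nu_i+\nu_i^* .$$
We have $\nu_i\ge r_i$, and $0\le\nu_i^*\le1+o(1)$ by (H5). The gradient of the arc-cosine kernel is
$$2\pi\,\mathbb E\big[\mathbf 1_{\langle\hat u_i,x\rangle>0}\,\phi(\langle u_j,x\rangle)\,x\big]=(\beta+\arcsin t_{ij})u_j+r_j\sqrt{1-t_{ij}^2}\,\hat u_i .$$
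Hence the one-sided derivative in direction $z$ is
$$\Psi'(w;z)=\beta\langle\Delta,Mz\rangle+\frac1k\sum_i\Big\langle\sum_j\big(\arcsin(t_{ij})u_j-\arcsin(t_{ij}^*)u_j^*\big)+S_i\hat u_i,\ z_i\Big\rangle.\tag{6}$$
This remains valid when some $r_i=0$, provided we take those $\hat u_i$ in the direction of $z_i$.

Stationarity along the ray through $w$ gives
$$\mu\bar r+\Gamma(w,w)-\Gamma(w,w^*)=0.\tag{7}$$
By Cauchy–Schwarz, $\mu\bar r\le\Gamma(w^*,w^*)/4<0.6$. Since $\bar r=\bar r^*+\mu/k$, we get $\mu\le1$ and $\bar r\le1+o(1)$. In particular, $S_i\le3$.

**Claim D.1 (Weighted trace).** Let $\sigma$ be a probability vector on $[B]$ with $\|\sigma\|_\infty=\widetilde O(1/B)$, and let $d_i=\sum_p(D_i)_{pp}\sigma_p$. If $d_i=0$ whenever $r_i=0$, then
$$0\le\pi+o(1)+\frac1k\sum_{i:\,r_i>0}\frac{S_id_i+O(k)\min\{d_i,\widetilde O(1/n)\}}{r_i}.$$

*Proof.* Let $z$ have independent symmetric coordinates $\pm\sqrt{\sigma_p}$. Zero neurons stay zero along $z$, and the risk is $C^2$ in the nonzero neurons (Safran et al., 2021, Lemma 1).

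We recall the two blocks of the Hessian of $2\pi\,\mathbb E\,\phi(\langle u,x\rangle)\phi(\langle u',x\rangle)$, for vectors at angle $\theta$. The mixed block is $2\pi\,\mathbb E[\mathbf 1_{\langle u,x\rangle>0}\mathbf 1_{\langle u',x\rangle>0}\,xx^\top]$. It equals $(\pi-\theta)I$ plus a matrix of rank at most two and norm $O(1)$. The block in $u$ is
$$\frac{\|u'\|\sin\theta}{\|u\|}\big(I-\hat u\hat u^\top+ee^\top\big),$$
where $e$ is a unit vector orthogonal to $u$ in the span of $u,u'$. This block is zero when $\sin\theta=0$. Summing over the nonzero neurons gives
$$k\Psi''(w;z)=\sum_{i,j}\big[(\beta+\arcsin t_{ij})\langle z_i,z_j\rangle+z_i^\top R_{ij}z_j\big]+\sum_i\frac{S_i\|z_i\|^2+z_i^\top R_iz_i}{r_i}.$$
Here $R_{ij}$ and $R_i$ do not depend on $z$, and have nuclear norms $O(1)$ and $O(k)$ respectively.

Now take expectations in $\Psi''(w;z)\ge0$. We have $\mathbb E\|z_i\|^2=d_i$. By (H2), $\mathbb E\langle z_i,e\rangle^2\le\min\{d_i,\widetilde O(1/n)\}$ for every unit vector $e$. This bounds the terms with $R_i$, and shows that the terms with $R_{ij}$ total $\widetilde O(k^2/n)$. The remaining diagonal terms of the first sum total $(\pi+o(1))k$ by (H1). The numbers $\mathbb E\langle z_i,z_j\rangle$ with $i\ne j$ are nonnegative and total $\widetilde O(k\eta)$ by (H3). ∎

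### D.2 Short neurons

After passing to a subsequence, either $\mu\le-3/2$ always (Case I) or $\mu>-3/2$ always (Case II).

**Lemma D.2.** The sequence $w$ is tame and $\mu=O(1)$. There is a set $\mathcal G\subseteq[k]$, on which $r_i\ge\log^{-2}n$, such that
$$\sum_{i\notin\mathcal G}(1+\nu_i)=O\Big(\frac k{\log^2n}\Big),\quad \sum_{i\in\mathcal G}\frac{1+\nu_i}{r_i}=O(k),\quad \sum_i\nu_i=O(k),\quad \sum_{i\in\mathcal G}\frac{S_i^2}{r_i^2}=\widetilde O(k^{3/2}).\tag{8}$$
These bounds hold for every choice of $\hat u_i$ at the zero neurons.

*Proof.* In Case I, we first exclude zero neurons. Take $z$ with independent symmetric coordinates $\pm B^{-1/2}$, so that $\|z_i\|=1$. By (6),
$$0\le\Psi'(w;z)+\Psi'(w;-z)\le\frac2k\sum_{i:\,r_i=0}\Big(\mu+\sum_{j:\,r_j>0}r_j\langle z_i,\hat u_j\rangle^2\Big).$$
Each summand has expectation at most $\mu+\widetilde O(k/n)<0$, so the sum is empty.

Now apply Claim D.1 with uniform $\sigma$, for which $d_i=1$. Since $S_i+o(1)\le-|\mu|/4-\nu_i$, we obtain
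$$\frac1k\sum_i\frac{|\mu|/4+\nu_i}{r_i}\le\pi+o(1).\tag{9}$$
Jensen's inequality and $\bar r\le1+o(1)$ give $\mu=O(1)$.

Thus $\mu=O(1)$ in both cases, and (7) shows that $w$ is tame. It follows that
$$\sum_ir_i\nu_i\le\sum_{i,j}r_ir_jt_{ij}^2=\Big\|\sum_jr_j\hat u_j\hat u_j^\top\Big\|_F^2=O(k),\qquad \nu_i\le\Big\|\sum_jr_j\hat u_j\hat u_j^\top\Big\|=O(\sqrt k).\tag{10}$$
Given (10), the last two bounds of (8) follow from the first two. Indeed, $2\nu_i\le\nu_i/r_i+r_i\nu_i$, and on $\mathcal G$ we have $|S_i|/r_i\lesssim(1+\nu_i)/r_i=\widetilde O(\sqrt k)$.

In Case I, take $\mathcal G=\{i:r_i\ge\log^{-2}n\}$. The first two bounds follow from (9).

In Case II, take $\mathcal G=\{i:r_i\ge\epsilon_0\}$ for a small constant $\epsilon_0$. By (10), it suffices to show that fewer than $m$ neurons lie outside $\mathcal G$. Suppose $I$ is a set of $m$ such neurons, and let
$$K=\Big\{p:\sum_{i\in I}(D_i)_{pp}<m/2\Big\}.$$
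By (H8), $|K|<m$. The restriction $w_K$ of $w$ to $K$ satisfies $\|w-w_K\|^2\le\frac2m\sum_{i\in I}r_i^2\le2\epsilon_0^2$.

By (H1) and (H3), $\|Aw_K\|=(1+o(1))\|w_K\|$. By (H1), the component of $Aw_K$ along $\mathbf 1\in\mathbb R^n$ has length $O(\sqrt{k/n})\|w_K\|_1=o(1)$. Projecting orthogonally to $\mathbf 1$ annihilates $\mathbb EA$, so (H7) gives
$$\|Aw\|\ge\|w\|-O(\epsilon_0)-o(1)\ge1-O(\epsilon_0)-o(1).$$

On the other hand, $\langle w_K,z^{(j)}\rangle\to0$ by (T1), so $a_0$ and $a_1$ are $O(\epsilon_0)$. By Lemma B.5, $\langle Aw,Aw^*\rangle\to a_0+\sqrt\alpha\,a_1$. With Lemma B.6(ii), this gives $\Gamma(w,w^*)\le O(\epsilon_0)+o(1)$. Now (7) yields
$$-\mu\bar r\ge\beta+g(1)-O(\epsilon_0)-o(1)>2,$$
which contradicts $\mu>-3/2$. ∎

### D.3 The limiting equations

We use the notation of Lemma B.6. Pass to a subsequence on which $\mu\to\mu_0$ and the bounded quantities below converge:
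$$\beta+\frac1k\sum_{i\in\mathcal G}\frac{S_i}{r_i}\to\lambda,\qquad \frac1k\sum_{i\in\mathcal G}\arcsin t_{ii}^*\to\gamma .$$

**Lemma D.3.** We have $\beta\langle A\Delta,Aw^*\rangle\to\gamma-\lambda a$, and
$$\beta(Jb)_j+\lambda a_j=\gamma\,\mathbf 1_{j=0}\qquad(j\ge0).\tag{11}$$
Moreover $\rho>0$, and with $t=a/r$,
$$\gamma=\mathbb E\arcsin t,\qquad \lambda\le g(1)+\mathbb E\,\frac{\mu_0+\omega(t)}r .\tag{12}$$

*Proof.* We evaluate (6) at a test vector $z$. For the terms with $j\ne i$,
$$\Big|\sum_{i\ne j}\arcsin(t_{ij})\langle u_j,z_i\rangle\Big|\le\beta\Big(2\sum_i\nu_i\Big)^{1/2}\Big(\sum_{i\ne j}r_j\langle\hat u_j,z_i\rangle^2\Big)^{1/2}=o(k),$$
where the first step is Cauchy–Schwarz, and the second follows from (8) and (T4). The starred terms are bounded in the same way.

The remaining terms with $i\notin\mathcal G$ are $O(1+\nu_i)\|z_i\|$. They total $o(k)$ by (8), because $\|z_i\|\le\sqrt B\|z\|_\infty=O(\sqrt{\log n})$. What is left is
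$$\sum_{i\in\mathcal G}\big[(\beta+S_i/r_i)\langle u_i,z_i\rangle-\arcsin(t_{ii}^*)\langle u_i^*,z_i\rangle\big].$$
By (T2) and (8), replacing the two inner products by $\langle w,z\rangle$ and $\langle w^*,z\rangle$ costs $\widetilde O(k^{3/4})$. Since $\Psi'(w;\pm z)\ge0$, we conclude that
$$\beta\langle\Delta,Mz\rangle+\lambda\langle w,z\rangle-\gamma\langle w^*,z\rangle\to0 .$$
The choices $z=w^*$ and $z=z^{(j)}$ give the first two claims. If $\rho=0$, then (11) at $j=1$ would read $-\beta\sqrt\alpha=0$. So $\rho>0$.

By Lemma B.6(iii), only $\widetilde O(1)$ neurons of $\mathcal G$ have $r_i<\rho/2$, and they contribute $o(1)$ to $\frac1k\sum_{\mathcal G}1/r_i$. We also have
$$S_i\le\mu-r_i+r_i^*\omega(t_{ii}^*)+\sum_{j\ne i}\langle\hat u_i,u_j^*\rangle^2/r_j^* .$$
After division by $r_i$ and summation over $\mathcal G$, the last term is $o(k)$ by (T3). Now Lemma B.6(i) gives (12). ∎

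**Lemma D.4.** We have $\lambda\ge-\beta$.

*Proof.* In Case I, apply Claim D.1 with uniform $\sigma$ and discard the terms outside $\mathcal G$, which are negative. This gives $0\le\pi+\lambda-\beta=\beta+\lambda$.

In Case II, we choose $\sigma$ so that short neurons barely move. Since some $a_j\ne0$, (T1) gives $\|w\|_1\gtrsim\sqrt{B/\log n}$. By Cauchy–Schwarz, the set $\{p:|w_p|\ge\|w\|_1/(2B)\}$ has size at least $\|w\|_1^2/(4\|w\|^2)\gtrsim B/\log n$. Let $\sigma$ be uniform on this set. Then $\sigma_p=\widetilde O(w_p^2)$, so $d_i=\widetilde O(r_i^2)$ and Claim D.1 applies.

There are fewer than $m$ neurons outside $\mathcal G$. Each contributes at most $\widetilde O(1+k/\sqrt n)$ to the sum, because $S_i\le3$ and a minimum is at most a geometric mean. By (H4), $\sum_i(d_i-1)^2=\|N\sigma\|^2=\widetilde O(1)$. So by (8), replacing $d_i$ by $1$ on $\mathcal G$ costs $\widetilde O(k^{3/4})$. The error terms on $\mathcal G$ total $\widetilde O(k^2/n)$. We again obtain $0\le\beta+\lambda$. ∎

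### D.4 Solving the equations

**Lemma D.5.** We have $a>0$ and $\lambda a\ge\gamma$.

*Proof.* Recall that $|a|\le\rho\le1$. If $a=1$, then $b=0$, and (11) gives $\lambda=\gamma$.

Assume $a<1$, so that $b_0\ne0$. For $j\ge1$, equation (11) reads
$$\sqrt\alpha\,b_{j-1}+(1+\alpha+\lambda/\beta)\,b_j+\sqrt\alpha\,b_{j+1}=0 .$$
The characteristic roots have product $1$, and $b$ is square summable. Hence $b_j=(a-1)(-q)^j$ for a real $q$ with $0<|q|<1$ and
$$\sqrt\alpha\,(q+1/q)=1+\alpha+\lambda/\beta .$$
Lemma D.4 forces $q>0$. Equation (11) at $j=0$ becomes
$$\frac\gamma\beta=\frac{\lambda a}\beta-(1-a)(1-\sqrt\alpha q)=(1-\sqrt\alpha q)\Big(\frac{a\sqrt\alpha}q-1\Big).\tag{13}$$
Since $\sum_{j\ge1}b_j^2=q^2\|b\|^2$, we also have
$$q^2=\frac{\rho^2-a^2}{\ell^2},\qquad\text{where }\ell^2:=\|b\|^2=1-2a+\rho^2 .\tag{14}$$

*Suppose $a\le0$.* Put $\tau=|a|/\rho\in[0,1)$ and $\kappa=\sqrt{\alpha(1-\tau^2)}$. By (12) and $r\ge\rho$, we have $-\gamma/\beta\le s(\tau)$. By (13) and (14), this says
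$$\Theta(\rho,\kappa):=1-\frac{\rho\kappa}\ell+\frac{\tau\kappa}{1-\tau^2}(\ell-\rho\kappa)\le s(\tau),\qquad \ell=\sqrt{1+2\rho\tau+\rho^2}.$$
We show that this is impossible, keeping $\tau$ fixed.

The ratio $\rho/\ell$ increases with $\rho$, and $\partial\ell/\partial\rho\le1$. So if $\kappa\ge1$, then $\Theta$ decreases in $\rho$, and
$$\Theta(\rho,\kappa)\ge\Theta(1,\kappa)=\Phi_\alpha(\tau)>s(\tau),$$
where the last step follows from $\alpha<\alpha_c$.

If $\kappa<1$, concavity in $\kappa$ gives $\Theta(\rho,\kappa)\ge\min\{1,\Theta(\rho,1)\}$. With $\ell_1=\sqrt{2+2\tau}$,
$$\Theta(\rho,1)\ge\Theta(1,1)\ge1-1/\ell_1+\tau(\ell_1-1)>\tau\ge s(\tau),$$
where the strict step follows from $1-1/\ell_1>1/4$ and $\tau(2-\ell_1)=2\tau(1-\tau)/(2+\ell_1)<1/4$. Both cases are contradictory, so $a>0$.

*Suppose $0<a<1$ and $\sqrt\alpha q>1$.* By (14) and $\rho\le1$, we have $q^2\le(1+a)/2$. Since $\alpha<2$, equation (13) gives
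$$\gamma/\beta\le\sqrt\alpha q-1\le\sqrt{1+a}-1\le a/2 .$$
But $\gamma\ge a\,\mathbb E[1/r]\ge a$ by (12), so $\gamma/\beta\ge2a/\pi>a/2$. This contradiction shows that $\sqrt\alpha q\le1$. The first equality of (13) then gives $\lambda a\ge\gamma$. ∎

**Lemma D.6.** We have $\mu_0\ge0$ and $\|w-w^*\|\to0$.

*Proof.* The function $\theta/\sin\theta+\cos\theta$ has derivative $\cos\theta(\sin\theta\cos\theta-\theta)/\sin^2\theta\le0$ on $(0,\pi/2]$. Therefore $\frac{\arcsin t}t-\omega(t)\ge g(1)$ on $(0,1]$. Combining $\lambda\ge\gamma/a$ with (12), we get
$$\mu_0\,\mathbb E\frac1r\ge\mathbb E\Big[\frac1r\Big(\frac{\arcsin t}t-\omega(t)\Big)\Big]-g(1)\ge g(1)\Big(\mathbb E\frac1r-1\Big)\ge0 .$$
So $\mu_0\ge0$. Next, we have
$$
\begin{aligned}
0&\ge\mu_0+\gamma-\lambda a+g(1)W^2-\mathbb E[rg(t)]\\
&\ge\mu_0(1-\mathbb Et)+g(1)(W^2-a)+\mathbb E\big[(1-a)\arcsin t+(r-t)\omega(t)\big]\\
&\ge g(1)(W^2-a),
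\end{aligned}
$$
where the first step is the limit of (7), using $\langle Aw,A\Delta\rangle\ge\langle Aw^*,A\Delta\rangle$ and Lemmas B.6 and D.3. The second step follows from (12) and $rg(t)=a\arcsin t-r\omega(t)$. The last follows from $r-t\ge a-1$ and $\omega(t)\le\arcsin t$.

Since $a\le1\le W$, we conclude that $a=W=1$. ∎

### D.5 Proof of Theorem 4.1

Let $\delta=\|\Delta\|$, so that $0<\delta\to0$. By (H1), $\sum_i\|\Delta_i\|^2=(1+o(1))k\delta^2$. By (H6), $\langle u_i^*,\Delta_i\rangle=O(\delta)$ uniformly in $i$. Thus $\langle u_i,u_i^*\rangle=1+o(1)$ for every $i$. With (H2), this gives $1/2\le r_i\le L$ for some $L$ with $2\le L=\widetilde O(1)$.

Put $\xi_i=\langle\hat u_i,\Delta_i\rangle=r_i-r_i^*t_{ii}^*$. Convexity of the norm gives $\xi_i\ge\langle\hat u_i^*,\Delta_i\rangle\ge-o(1)$, so $|\xi_i|\le\min\{r_i,\|\Delta_i\|\}$. By (6),
$$0=k\Psi'(w;\Delta)=k\beta\|A\Delta\|^2+\mu\sum_i\xi_i+\sum_{i,j}T_{ij},\tag{15}$$
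where
$$T_{ij}=\arcsin(t_{ij})\langle u_j,\Delta_i\rangle-\arcsin(t_{ij}^*)\langle u_j^*,\Delta_i\rangle-\xi_i\big[r_j\omega(t_{ij})-r_j^*\omega(t_{ij}^*)\big].$$

The angle $\theta_i$ between $u_i$ and $u_i^*$ is $O(\|\Delta_i\|)$. Since $\mu\ge-o(1)$,
$$\mu\sum_i\xi_i=\mu^2+\mu\sum_ir_i^*(1-\cos\theta_i)\ge-o(k\delta^2).$$
For the diagonal terms, the lower bound on $\xi_i$ gives
$$T_{ii}\ge g(1)\|\Delta_i\|^2+(\theta_i-\sin\theta_i)\langle u_i^*,\Delta_i\rangle\ge(g(1)-o(1))\|\Delta_i\|^2 .$$
Together with Claim D.7 below, these bounds turn (15) into $0\ge(g(1)-o(1))k\delta^2$. This contradiction proves the theorem. ∎

**Claim D.7.** $\sum_{i\ne j}T_{ij}\ge-o(k\delta^2)$.

*Proof.* Fix $i\ne j$, and write
$$c=\langle u_i^*,u_j^*\rangle,\quad x=\langle\Delta_i,u_j^*\rangle,\quad x'=\langle\Delta_j,u_i^*\rangle,\quad y=\langle\Delta_i,\Delta_j\rangle .$$
Then $t:=t_{ij}=(c+x+x'+y)/(r_ir_j)$ and $t':=t_{ij}^*=(c+x)/(r_ir_j^*)$, and
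$$T_{ij}=(x+y)\arcsin t-x\arcsin t'-\xi_i[r_j\omega(t)-r_j^*\omega(t')].$$
Let $Z=|x|+|x'|+|c|(\|\Delta_i\|+\|\Delta_j\|)$. We will show that
$$T_{ij}\ge\frac{cy}{r_ir_j}-\widetilde O(Z^2).\tag{16}$$

This suffices. The off-diagonal part of the Gram matrix of the $u_i^*$ has norm $\widetilde O(\sqrt\eta)$ by (H5). So the first terms of (16) sum to at least $-\widetilde O(\sqrt\eta)k\delta^2$. By (H5), and by (T3) applied to $\Delta$ with $z=w^*$, the sum of the $Z^2$ is $\widetilde O(k\eta)\delta^2$.

To prove (16), put $v=|c|+|x|+|x'|$ and consider three cases.

*Case 1: $|y|\ge100L^2v$.* Both $x+y$ and $r_ir_jt$ are within $|y|/400$ of $y$. Using $\omega(t)\le\frac2\pi t\arcsin t$ and $\xi_i\le r_i$, we get
$$(x+y)\arcsin t-\xi_ir_j\omega(t)\ge\Big(0.99-\frac2\pi\Big)r_ir_j\,t\arcsin t\ge\frac{y^2}{3r_ir_j}.$$
The two terms containing $t'$ total at most $7v^2$ in absolute value, and $|cy|\le y^2/400$. Hence $T_{ij}\ge cy/(r_ir_j)$.

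*Case 2: $|y|<100L^2v$ and $|c|\le|x|+|x'|$.* All of $c,x,y,t,t'$ are $\widetilde O(Z)$, so every term in (16) is $\widetilde O(Z^2)$.

*Case 3: $|y|<100L^2v$ and $|c|>|x|+|x'|$.* Here $|t|,|t'|=\widetilde O(|c|)=o(1)$. Since $|r_j-r_j^*|\le\|\Delta_j\|$, we also have $|t-t'|=O(|y|+Z)$. Using $|y|\le\|\Delta_i\|\|\Delta_j\|$ and $|\xi_i|\le\|\Delta_i\|$, we obtain
$$
\begin{aligned}
y\arcsin t&=yt+O(|y|t^2)=\frac{y^2+cy}{r_ir_j}+\widetilde O(|y|Z+Z^2),\\
|x(\arcsin t-\arcsin t')|&=O(|y|Z+Z^2),\\
|\xi_i[r_j\omega(t)-r_j^*\omega(t')]|&\le\|\Delta_i\|\cdot\widetilde O\big(c^2\|\Delta_j\|+|c|(|y|+Z)\big)=\widetilde O(|y|Z+Z^2).
\end{aligned}
$$
The positive term $y^2/(r_ir_j)$ absorbs $\widetilde O(|y|Z)$ at a cost of $\widetilde O(Z^2)$. This proves (16). ∎
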